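\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort&compress,numbers,square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\Nb}{\mathsf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}

\title{High Dimensional Binary Classification with SMOTE:\\ Phase Transition and Exact Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SMOTE is the standard oversampling method for imbalanced data. It interpolates between each of the $n_0$ minority samples and one of its $k$ nearest neighbors. Experiments have long indicated that it stops working when the dimension $p$ is large, but the available guarantees require $p\ll\ln n_0$ and do not say when or why it fails. We answer both questions for Gaussian classes. For $\ell_2$-regularized logistic regression and support vector machines, we prove a phase transition at $p=n_0^{2/3}k^{1/3}$. Below this dimension, SMOTE acts as if it interpolated between independent minority samples. Above it, SMOTE has no effect: The trained classifier is asymptotically the one obtained without oversampling, even when $p\ll n_0$. For Linear Discriminant Analysis trained with SMOTE, we derive the exact misclassification error when $p$ is proportional to $n_0$. Without regularization, SMOTE strictly lowers its whole ROC curve.
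\end{abstract}

\section{Introduction}

A classifier trained on imbalanced data tends to favor the majority class, and it suffers when the test labels are more balanced. The most widely used remedy is the Synthetic Minority Oversampling Technique (SMOTE, \cite{chawla}). It adds random points on the segments that join each minority sample to its $k$ nearest minority neighbors. The default is $k=5$.

SMOTE was designed for low dimensional data. Blagus and Lusa \cite{blagus} found experimentally that in high dimension it does not reduce the bias of most classifiers towards the majority class. The survey \cite{fernandez} lists high dimension among the main challenges for the method. The obstacle to a theory is that the synthetic points depend on the data through a nearest neighbor graph, and the classifier is trained on the same data. To our knowledge, it has remained open in which dimension SMOTE stops working, and which classifier it then produces.

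In this paper, we settle these questions for linear classifiers and Gaussian classes, with $n_0$ minority and $n_1$ majority samples in $\RR^p$. Our starting point is the analysis of Linear Discriminant Analysis (LDA) under label shift by Cheng, Chen, Liu, Zhao and Liao \cite{cheng}, which treats downsampling. There, each class has its own aspect ratio $p/n_\ell$. This ratio is the squared length of the noise in the class mean, which the classifier mistakes for signal, and its effect is computed from independence and the isotropy of Wishart matrices. We show that SMOTE creates a hidden third group with its own aspect ratio. Almost all segments end in a set of about
\[
p_c=n_0^{2/3}k^{1/3}
\]
samples, called \emph{hubs}. When $p/p_c$ is large, the noise in the mean of the hubs is enough to classify all the synthetic points.

{\bf Our contributions}. For $\ell_2$-regularized margin classifiers, any well conditioned covariance and any $k=o(n_0)$, we prove a \emph{phase transition}, located up to a factor $(n_0/k)^{o(1)}$:
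\begin{itemize}
\item Below $p_c$, down to polylogarithmic dimension, the classifier converges to the population optimum for interpolation between two independent minority samples.
\item Above $p_c$, the classifier merges with the one trained without SMOTE, in both its weights and its intercept. The nearest centroid rule degrades to random guessing.
\end{itemize}
We also obtain the exact misclassification error of LDA trained with SMOTE in the limit $p/n_\ell\to\gamma_\ell$. The limit does not depend on $k$. For unregularized LDA, it shows that SMOTE is strictly worse than moving the threshold of the original classifier.

{\bf Related work}. Blagus and Lusa \cite{blagus} compute moments and correlations of the synthetic points, and run experiments with $p\gg n$. For fixed $p$, SMOTE asymptotically copies the minority samples \cite{sakho,kamalov}. The strongest guarantees that we know for the trained classifier are the excess risk bounds in \cite{ahmad,xia}; see the recent survey \cite{intharah}. Xia and Klusowski \cite{xia} conclude from theirs that SMOTE is inferior to random oversampling in moderate dimension. These bounds pay for the distance between neighbors. In \cite{ahmad} the price is a term of order $(k/n_0)^{1/p}$, which does not vanish once $p\gtrsim\ln n_0$. Our results identify the limiting classifier in dimensions from polylogarithmic to linear in $n_0$. Sharp high dimensional formulas for random under- and oversampling are derived by the replica method in \cite{loffredo}, where no neighbor graph is involved. Empirical evidence that SMOTE often brings no gain appears in \cite{elor,sakho}.

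Hubs in high dimensional neighbor graphs, and their tendency to lie near the mean, are well known \cite{newman,radovanovic}. They are named in \cite{fernandez} as a possible source of harm for SMOTE. The idea that a linear model can memorize a small group through its noise at little cost in norm is used in \cite{sagawa} to study spurious correlations. We prove the facts on hubs that we need.

Section \ref{sec:setup} defines the classifiers. Section \ref{sec:phase} presents the phase transition, and Section \ref{sec:lda} the error of LDA. Section \ref{sec:proof} proves the phase transition, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

{\bf Notation}: $\norm{\cdot}$ is the Euclidean or operator norm, $\norm v_\Sigma^2=v^\top\Sigma v$, and $\Phi$ is the standard normal CDF. The positive constants $c,C$ do not depend on $n$ and may change between occurrences. Inequalities are meant for large $n$, and ``w.h.p.'' means with probability tending to one.

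\section{Binary Classification using SMOTE}\label{sec:setup}

We observe $\{x_i^\ell\}_{i=1}^{n_\ell}$ from class $\ell=0,1$, where class $0$ is the minority and $n=n_0+n_1$. Let $\Nb_i$ index the $k$ Euclidean nearest neighbors of $x_i^0$ among the other minority samples. Given an integer $r\ge1$, SMOTE adds to class $0$ the points
\[
\tilde x_{it}=(1-U_{it})\,x_i^0+U_{it}\,x^0_{J_{it}},\qquad i\le n_0,\quad t\le r.
\]
Here $U_{it}$ is uniform on $[0,1]$ and $J_{it}$ is uniform on $\Nb_i$, all independently given the data. The augmented sizes are $N_0=(1+r)n_0$ and $N=N_0+n_1$.

A margin classifier has parameter $\theta=(w,b)$ and predicts class $0$ when $f_\theta(x)=w^\top x+b>0$. Its loss $\psi$ is convex, nonincreasing and $1$-Lipschitz with $\psi(+\infty)=0$. Examples are the logistic and hinge losses. Let $\hat\theta_r$ minimize
\[
F_r(\theta)=\frac1n\Big[\sum_i\psi(f_\theta(x_i^0))+\sum_i\psi(-f_\theta(x_i^1))+\sum_{i,t}\psi(f_\theta(\tilde x_{it}))\Big]+\frac\lambda2\norm w^2+\frac{\lambda'}2b^2 .
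\]
The constants $\lambda,\lambda'>0$ are fixed. For the logistic loss we also allow $\lambda'=0$. The case $r=0$ is training without SMOTE.

For LDA, let $\hat\mu_0,\hat\mu_1$ be the class means of the augmented data, and let $\hat\Sigma$ be its within-class scatter matrix divided by $N$. For $\lambda\ge0$, LDA predicts class $0$ when
\begin{equation}\label{eq:lda}
\hat\beta^\top\Big(x-\frac{\hat\mu_0+\hat\mu_1}2\Big)>\ln\frac{n_1}{N_0},\qquad \hat\beta=(\hat\Sigma+\lambda I)^{-1}(\hat\mu_0-\hat\mu_1).
\end{equation}
Under test priors $\pi_0,\pi_1$, the misclassification error of a trained classifier $\hat y$ is $\mathcal R=\sum_\ell\pi_\ell\,\PP(\hat y(x)\ne\ell\mid y=\ell)$, where only the test point is random.

\section{Phase Transition of SMOTE}\label{sec:phase}

\subsection{Analysis of Margin Classifiers}

Throughout, we write
\[
K=n_0/k,\qquad L=\ln K,\qquad\text{so that}\quad p_c=n_0K^{-1/3}.
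\]

\begin{assumption}\label{asm}
The training and test points are independent, with $x\mid(y=\ell)\sim\cN(\mu_\ell,\Sigma)$, $cI\preceq\Sigma\preceq CI$ and $\norm{\mu_\ell}\le C$. As $n\to\infty$, the rate $r$ is fixed, $c\le n_1/n_0\le C$, $p\le Cn$, $K\to\infty$ and $L^3=o(p)$.
\end{assumption}

Let $F_r^*$ be the expectation of $F_r$ when each $\tilde x_{it}$ is replaced by $(1-U_{it})x+U_{it}x'$, with independent $x,x'\sim\cN(\mu_0,\Sigma)$. Denote its minimizer by $\theta_r^*$.

\begin{theorem}\label{thm:phase}
Fix $\varepsilon\in(0,1/3)$, and suppose that Assumption \ref{asm} holds.
\begin{itemize}
\item {\bf Phase I}: If $p\le p_cK^{-\varepsilon}$, then $\norm{\hat\theta_r-\theta_r^*}\toP0$.
\item {\bf Phase II}: If $p\ge p_cK^{\varepsilon}$, then $\norm{\hat\theta_r-\hat\theta_0}\toP0$. Moreover, for $\pi_0=\pi_1$, the linear classifier with direction $\hat\mu_0-\hat\mu_1$ and any threshold has $\mathcal R\toP1/2$.
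\end{itemize}
\end{theorem}

The proof is given in Section \ref{sec:proof}. For the default $k=5$, the transition occurs at $p=n_0^{2/3+o(1)}$. When $p$ is proportional to $n$, every choice $k=o(n_0)$ falls in Phase II.

We interpret Phase II as follows. The sum of the centered hubs, divided by $\tr\Sigma$, is a vector of squared length about $p_c/p$, and its inner product with a centered hub is about $1$. Adding a large multiple of it to $w$ sends the scores of the hubs to $+\infty$, and with them the scores of the synthetic points. The vector is so short that the remaining scores hardly move. Thus the synthetic points are fitted at no cost.

\subsection{Comparison of the Two Phases}

The two limits are different. Suppose that $p=o(n)$, and take the logistic loss. The gradient $\nabla F_0(\theta_0^*)$ has mean zero and second moment $O(p/n)$, so strong convexity gives $\hat\theta_0-\theta_0^*\toP0$. On the other hand, only the synthetic term contributes to $\partial_bF_r^*(\theta_0^*)$, so this derivative is at most $-c$. Since $\nabla F_r^*$ is Lipschitz, $\norm{\theta_r^*-\theta_0^*}\ge c$. The limiting classifier therefore jumps from $\theta_r^*$ to $\theta_0^*$ as $p$ crosses $p_c$.

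The failure is not caused by overparametrization. If each minority sample is simply duplicated $r$ times, the same gradient bound shows convergence to the reweighted population optimum for every $p=o(n)$. Hence between $p_c$ and $n$, duplication rebalances the classifier and SMOTE does not.

\section{SMOTE Impact on LDA}\label{sec:lda}

\subsection{Error Analysis of LDA with SMOTE}

LDA penalizes large scores, so it moves the hubs to a common finite score. To describe the outcome, let $p/n_\ell\to\gamma_\ell\in(0,\infty)$, and set
\[
\gamma=\lim\frac pn=\frac{\gamma_0\gamma_1}{\gamma_0+\gamma_1},\qquad \bar\gamma=\lim\frac pN=\frac{\gamma_0\gamma_1}{\gamma_0+(1+r)\gamma_1}.
\]
Let $u=(0,U_1,\dots,U_r)^\top$ with independent uniform $U_t$. Let $\one$ be the all-ones vector, $\bar u=\one-u$ and $W=\norm{\bar u}^2$. If $\lambda>0$ or $\gamma<1$, the equation
\begin{equation}\label{eq:kappa}
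\frac{\lambda\kappa}{\bar\gamma}+\frac1{\gamma_0}\EE\frac{\kappa W}{1+\kappa W}+\frac1{\gamma_1}\frac{\kappa}{1+\kappa}=1
\end{equation}
has a unique solution $\kappa>0$, by monotonicity. With $\Gamma=(I+\kappa\bar u\bar u^\top)^{-1}$, define
\[
m=\frac\kappa{\bar\gamma},\quad
\tau=\frac{\EE\,u^\top\Gamma\one}{\EE\,u^\top\Gamma u},\quad
\zeta=\frac{\bar u^\top(\one-\tau u)}{1+\kappa W},\quad
\chi=\frac1{\gamma_0}\EE\Big(\frac{\kappa W}{1+\kappa W}\Big)^2+\frac1{\gamma_1}\Big(\frac\kappa{1+\kappa}\Big)^2 .
\]

\begin{theorem}\label{thm:lda}
Under Assumption \ref{asm}, let $p/n_\ell\to\gamma_\ell$ and $(\mu_0-\mu_1)^\top\Sigma^{-1}(\mu_0-\mu_1)\to\Delta^2>0$. Suppose that either $\lambda=0$ and $\gamma<1$, or $\lambda>0$ and $\Sigma=I$. Then the classifier \eqref{eq:lda} satisfies
\[
\mathcal R\toP\sum_{\ell=0,1}\pi_\ell\,\Phi\Big(\frac{-m\Delta^2/2+(-1)^\ell\vartheta}{\sigma}\Big),
\]
where
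\begin{align*}
\vartheta&=\frac1{2\bar\gamma}\Big(\frac{\gamma_0}{\EE\zeta}-\frac{\gamma_0}{1+r}-\gamma_1\kappa\Big)+\ln\frac{\gamma_0}{(1+r)\gamma_1},\\
\sigma^2&=\frac{m^2}{1-\chi}\Big(\Delta^2+\gamma_0\frac{\EE\zeta^2}{(\EE\zeta)^2}+\gamma_1\Big).
\end{align*}
\end{theorem}

The proof is given in Appendix \ref{app:lda}. As a check, put $r=0$ and $\lambda=0$. Then $m=1/(1-\gamma)$, $\chi=\gamma$ and $\zeta=1/(1+\kappa)$, and we recover the limits derived in the proof of Theorem 1 of \cite{cheng} for $\gamma<1$.

\subsection{Comparison with LDA without SMOTE}

Let $\lambda=0$. The test scores are Gaussian with a common variance, so the limiting ROC curve is determined by the separation $m\Delta^2/\sigma$. The Cauchy--Schwarz inequality applied to \eqref{eq:kappa} gives $1\le\chi/\gamma$, and the inequality is strict because $W$ is not constant. Together with $\EE\zeta^2\ge(\EE\zeta)^2$, this yields
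\[
\frac{m\Delta^2}{\sigma}<\frac{\Delta^2\sqrt{1-\gamma}}{\sqrt{\Delta^2+\gamma_0+\gamma_1}}\qquad\text{for every }r\ge1 .
\]
The right-hand side is the separation without SMOTE. So SMOTE lowers the whole ROC curve.

SMOTE also fails to center the threshold. Balance the classes fully, $n_1=(1+r)n_0$, and let $\gamma_0\to0$ in Theorem \ref{thm:lda}. Then $\tau\to3/2$, $\EE\zeta\to1+r/4$ and $m\to3(r+1)/(2r+3)$. The error on class $\ell$ tends to
\[
\Phi\Big(-\frac\Delta2+\frac{(-1)^\ell}{\Delta}\cdot\frac{r(2r+3)}{(r+1)(r+4)}\Big).
\]
Without resampling, the last fraction is replaced by $\ln(1+r)$, and with downsampling by $0$. For $n_1/n_0=5$, SMOTE reduces this offset only from $1.61$ to $1.10$.

\section{Proof of Theorem \ref{thm:phase}}\label{sec:proof}

\subsection{Lemmas for the Proof of Theorem \ref{thm:phase}}\label{sec:lemmas}

We use four standard facts, in which $G\in\RR^{d\times p}$ and the vector $g$ have i.i.d.\ $\cN(0,1)$ entries.
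\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-x^2/2}$, the $\min(d,p)$ singular values of $G$ lie between $|\sqrt p-\sqrt d|-x$ and $\sqrt p+\sqrt d+x$ \cite[Theorem II.13]{davidson}.
\item[(F2)] For $M\in\RR^{p\times p}$ with $\norm M\le C$, $\PP(|g^\top Mg-\tr M|>xp)\le2e^{-cp\min(x,x^2)}$ \cite[Theorem 6.2.1]{vershynin}.
\item[(F3)] (Chevet) For bounded $\mathcal T\subset\RR^d$, $\EE\sup_{y\in\mathcal T}\norm{G^\top y}\le C(\sqrt p\sup_{\mathcal T}\norm y+\EE\sup_{\mathcal T}y^\top g)$ \cite[Theorem 8.7.1]{vershynin}.
\item[(F4)] (Efron--Stein) If a vector $X$ is a function of independent variables and $X_l$ does not depend on the $l$th one, then $\EE\norm{X-\EE X}^2\le\sum_l\EE\norm{X-X_l}^2$ \cite[Theorem 3.1]{blm}.
\end{itemize}

Write $z_i=x_i^0-\mu_0$, $J=J_{11}$ and $U=U_{11}$. For events $E_j$ determined by the data,
\begin{equation}\label{eq:transfer}
\PP(E_J)\le\frac1k\sum_{j\ne1}\PP(E_j)\le K\max_{j\ne1}\PP(E_j).
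\end{equation}
In particular, if functions $Y_j\ge0$ of the data satisfy $\PP(Y_j>x)\le Ce^{-cx}$, then $\EE Y_J^2\le CL^2$.

Let $s=(\tr\Sigma^2)^{1/2}\asymp\sqrt p$, and define
\[
A_j=\frac{\norm{z_j}^2-\tr\Sigma}{s\sqrt L},\qquad B_{ij}=-\frac{2z_i^\top z_j}{s\sqrt L}.
\]
The set $\Nb_i$ consists of the $k$ indices $j\neq i$ with the smallest $A_j+B_{ij}$. We call $z$ \emph{regular} if both $\norm z^2/\tr\Sigma$ and $z^\top\Sigma z/s^2$ are within $(L/p)^{1/4}$ of $1$. For a fixed $\eta\in(0,1/3)$, the set of \emph{hubs} is
\[
H=\{j\le n_0: A_j\le-2/\sqrt3+\eta\}.
\]
A pair $(i,j)$ with $i\ne j$ is \emph{typical} if $z_i,z_j$ are regular, $j\in H$ and $B_{ij}\le-4/\sqrt3+\eta$. This property depends on $z_i,z_j$ only. Let $d_j$ be the number of $i$ for which $(i,j)$ is typical.

\begin{lemma}[Hubs]\label{lem:hub}
There is $c=c(\eta)>0$ such that
\[
\PP\big((1,J)\text{ is not typical}\big)\le K^{-c},\qquad \PP(j\in H)\le K^{-1/3+\eta},\qquad \EE d_j^2\le2k^2K^{1/3+3\eta}.
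\]
\end{lemma}

In any fixed direction, however, a neighbor looks like an independent sample.

\begin{lemma}[Fixed directions]\label{lem:fixed}
(a) $\EE z_Jz_J^\top\preceq2\Sigma$. (b) For any deterministic sequence $M\in\RR^{p\times2}$, the total variation distance between $(M^\top z_1,M^\top z_J)$ and $(M^\top z_1,M^\top z_2)$ tends to zero.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:phase}}

\begin{proof}
We first take $\lambda'>0$. All objectives are then nonnegative, strongly convex and bounded at $\theta=0$, so all minimizers have norm at most $C$. By (F1), the matrix of the original data has norm at most $C\sqrt n$ w.h.p., and then $F_0$ is $C$-Lipschitz on bounded sets.

\medskip\noindent$\bullet$ {\bf Case 1. $p\le p_cK^{-\varepsilon}$}. Take $\eta=\varepsilon/4$, and note that $p=o(n)$. Replacing $\psi$ by $\int_0^1\psi(\cdot+hu)\,du$ changes the objectives by $O(h)$ and their minimizers by $O(\sqrt h)$. We may therefore assume that $\psi$ is continuously differentiable. Write $\theta^*=\theta_r^*$.

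Let $\tilde F\le F_r$ be obtained from $F_r$ by deleting the synthetic terms whose pair $(i,J_{it})$ is not typical. By Lemmas \ref{lem:hub} and \ref{lem:fixed}(a) and the Cauchy--Schwarz inequality, $\EE[F_r(\theta^*)-\tilde F(\theta^*)]\to0$. Hence
\[
\tilde F(\hat\theta_r)\le F_r(\hat\theta_r)\le F_r(\theta^*)=\tilde F(\theta^*)+o_P(1).
\]
Since $\tilde F$ is strongly convex, it suffices to show $\norm{\nabla\tilde F(\theta^*)}\toP0$.

With $x_u=\mu_0+(1-u)z+uz'$, define the vectors
\[
\Psi(z,z')=\int_0^1\psi'(f_{\theta^*}(x_u))\binom{x_u}{1}du,\qquad
\Xi=\frac1{n_0k}\sum_i\sum_{\substack{j\in\Nb_i\\(i,j)\text{ typical}}}\Psi(z_i,z_j),
\]
and $\Xi^*=\EE\Psi(z_1,z_2)$. The total variance of $\nabla F_0(\theta^*)$ is $O(p/n)$. Given the data, the synthetic part of $\nabla\tilde F(\theta^*)$ has mean $(rn_0/n)\Xi$ and total variance $O(p/n)$. Since $\nabla F_r^*(\theta^*)=0$, we get
\[
\nabla\tilde F(\theta^*)=\frac{rn_0}n(\Xi-\Xi^*)+o_P(1)\quad\text{in norm}.
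\]

\noindent{\bf Concentration of $\Xi$}. Let $\Nb_i'$ consist of the $k$ points nearest to $z_i$ among those $j$ for which $(i,j)$ is typical, or of all such points if there are fewer than $k$. Put $\Xi'=(n_0k)^{-1}\sum_i\sum_{j\in\Nb_i'}\Psi(z_i,z_j)$. Every term $\Psi$ here has norm at most $C\sqrt p$. Deleting the point $z_l$ from the data removes or inserts at most $k+2d_l$ terms. By (F4) and Lemma \ref{lem:hub},
\begin{equation}\label{eq:es}
\EE\norm{\Xi'-\EE\Xi'}^2\le\frac{Cp}{n_0}K^{1/3+3\eta}\le CK^{-\varepsilon/4}.
\end{equation}

We next compare $\Xi'$ with $\Xi$. Let $\alpha$ be the fraction of the pairs $(i,j)$, $j\in\Nb_i$, that are not typical, so that $\EE\alpha\le K^{-c}$. Every term of $\Xi$ occurs in $\Xi'$, and $\Xi'$ has at most $\alpha n_0k$ further terms. Hence $\norm{\Xi'-\Xi}\le\norm{\sum_jy_jz_j}+C\alpha$ for a random vector $y$ with
\[
\norm y_1\le2\alpha,\qquad |y_j|\le\frac{k+d_j}{n_0k},\qquad\text{and so}\quad\EE\norm y^2\le\frac{CK^{1/3+3\eta}}{n_0}.
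\]
Consider $\mathcal T=\{y:\sqrt L\norm y_1+\sqrt{p+k}\,\norm y\le1\}$. We have
\[
y^\top g\le2\sqrt L\norm y_1+\norm y\Big(\sum_j(|g_j|-2\sqrt L)_+^2\Big)^{1/2},
\]
and the last sum has mean at most $Cn_0K^{-2}\le Ck$. So (F3) gives $\EE\sup_{\mathcal T}\norm{\sum_jy_jz_j}\le C$. It follows that
\[
\norm{\Xi'-\Xi}=O_P\big(\sqrt L\,\alpha+\sqrt{p+k}\,\norm y\big)=o_P(1).
\]
Together with \eqref{eq:es}, this shows $\norm{\Xi-\EE\Xi'}\toP0$.

\noindent{\bf Limit of $\Xi$}. Let $e\in\RR^{p+1}$ be a deterministic unit vector parallel to $\EE\Xi'-\Xi^*$. The variable $e^\top\Xi$ is the conditional mean, given the data, of the average over $i$ of
\[
1\{(i,J_{i1})\text{ typical}\}\ \psi'(f_{\theta^*}(\tilde x_{i1}))\ e^\top\tbinom{\tilde x_{i1}}{1}.
\]
These terms are bounded in $L^2$ by Lemma \ref{lem:fixed}(a), so uniform integrability gives $e^\top(\EE\Xi-\EE\Xi')\to0$. Apart from the indicator, each term involves only two fixed projections of $z_i$ and $z_{J_{i1}}$. Lemmas \ref{lem:hub} and \ref{lem:fixed}(b) therefore give $e^\top(\EE\Xi-\Xi^*)\to0$. Thus $\norm{\EE\Xi'-\Xi^*}\to0$, which proves Phase I.

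\medskip\noindent$\bullet$ {\bf Case 2. $p\ge p_cK^{\varepsilon}$}. Take $\eta=\varepsilon/2$, and define
\[
v=\frac1{\tr\Sigma}\sum_{l\in H}z_l,\qquad v^{(j)}=\frac1{\tr\Sigma}\sum_{l\in H\setminus\{j\}}z_l .
\]
The vectors $z_l1\{l\in H\}$ are independent and symmetric, with squared norm at most $\tr\Sigma$. By Lemma \ref{lem:hub}, $\EE\norm v^2\le n_0K^{-1/3+\eta}/\tr\Sigma\le CK^{-\varepsilon/2}$. So the event $\mathcal E=\{\norm v\le K^{-\varepsilon/5}\}$ holds w.h.p. Since $p\ge K^{2/3}$, on $\mathcal E$ we also have $\norm{v^{(j)}}\le2K^{-\varepsilon/5}$ for all $j$. Put
\[
T=K^{\varepsilon/10},\qquad\theta'=\hat\theta_0+T\,(v,-v^\top\mu_0).
\]
Then $\norm{\theta'-\hat\theta_0}\toP0$, and hence $F_0(\theta')=F_0(\hat\theta_0)+o_P(1)$.

\noindent{\bf Scores of the minority samples}. Let $\theta^{(j)}=(w^{(j)},b^{(j)})$ minimize $F_0$ without the term of $x_j^0$. That term is $C(1+\norm{z_j})/n$-Lipschitz, so strong convexity gives $\norm{\hat\theta_0-\theta^{(j)}}\le C(1+\norm{z_j})/n$. Therefore
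\[
f_{\theta'}(x_j^0)=T\,1\{j\in H\}\frac{\norm{z_j}^2}{\tr\Sigma}+(w^{(j)}+Tv^{(j)})^\top z_j+O\Big(1+\frac{\norm{z_j}^2}n\Big).
\]
The vector $w^{(j)}+Tv^{(j)}$ is independent of $z_j$. So the middle term equals $\norm{w^{(j)}+Tv^{(j)}}_\Sigma\,\xi_j$ with $\xi_j\sim\cN(0,1)$, and this norm is bounded on $\mathcal E$. Thus, on $\mathcal E$,
\begin{equation}\label{eq:score}
f_{\theta'}(x_j^0)\ge\frac T2\,1\{j\in H,\ z_j\text{ regular}\}-Y_j,\qquad Y_j=C\Big(1+|\xi_j|+\frac{\norm{z_j}^2}n\Big).
\end{equation}
As $p\le Cn$, the $Y_j$ have exponential tails, and \eqref{eq:transfer} gives $\EE(Y_1+Y_J)^2\le CL^2$.

\noindent{\bf Loss of the synthetic points}. With probability at least $1-K^{-c}$, the pair $(1,J)$ is typical, $U\ge T^{-1/2}$ and $Y_1+Y_J\le\sqrt T/4$. If this happens on $\mathcal E$, then \eqref{eq:score} gives $f_{\theta'}(\tilde x_{11})\ge\sqrt T/4$. On the rest of $\mathcal E$, the loss of $\tilde x_{11}$ is at most $\psi(0)+Y_1+Y_J$. Hence
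\[
\EE\big[\psi(f_{\theta'}(\tilde x_{11}))1_{\mathcal E}\big]\le\psi(\sqrt T/4)+CLK^{-c/2}\to0 .
\]
By symmetry the same bound holds for every $(i,t)$. We conclude that
\[
F_0(\hat\theta_r)\le F_r(\hat\theta_r)\le F_r(\theta')=F_0(\hat\theta_0)+o_P(1),
\]
and strong convexity of $F_0$ gives $\norm{\hat\theta_r-\hat\theta_0}\toP0$.

\noindent{\bf The direction $\hat\mu_0-\hat\mu_1$}. In the same way, on $\mathcal E$,
\[
v^\top z_j\ge\tfrac12\,1\{j\in H,\ z_j\text{ regular}\}-CK^{-\varepsilon/5}|\xi_j'|,\qquad\xi'_j\sim\cN(0,1).
\]
Averaging over the augmented class and using \eqref{eq:transfer}, we find $v^\top(\hat\mu_0-\mu_0)\ge\frac r{4(1+r)}-o_P(1)$. Since $\norm v\toP0$ and $\norm{\hat\mu_1}=O_P(1)$, it follows that $\norm{\hat\mu_0-\hat\mu_1}_\Sigma\toP\infty$. On the other hand, $(\mu_0-\mu_1)^\top(\hat\mu_0-\hat\mu_1)=O_P(1)$ by Lemma \ref{lem:fixed}(a). The test scores of the two classes are thus Gaussian with a bounded difference in means and a diverging common variance, so $\mathcal R\toP1/2$.

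\medskip\noindent$\bullet$ {\bf Logistic loss with $\lambda'=0$}. Work on the event that the data matrix has norm at most $C\sqrt n$. The bound $\psi(x)\ge-x$, applied to each class, shows that the minimizers are bounded uniformly in $\lambda'\ge0$. For bounded $\theta$, at least half of the original points $x_i$ have bounded scores. The Hessian of $F_0$ in a direction $(w,b)$ is therefore at least
\[
\lambda\norm w^2+\frac cn\sum_{\text{those }i}(w^\top x_i+b)^2\ge c'(\norm w^2+b^2).
\]
The same bound holds for $F_r$ and, by taking expectations, for $F_r^*$. Hence each minimizer moves by at most $C\sqrt{\lambda'}$ when the penalty on $b$ is removed. Letting $\lambda'\to0$ after $n\to\infty$ finishes the proof.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

For Gaussian classes, SMOTE attaches almost all synthetic points to about $n_0^{2/3}k^{1/3}$ hubs. A regularized margin classifier is rebalanced when the dimension is below this number, and is unaffected when the dimension is above it. In the proportional limit, LDA gives the hubs a common score, which leads to an exact formula for its error. Theorem \ref{thm:phase} also gives a rule for tuning: SMOTE acts only if $k$ is at least about $p^3/n_0^2$.

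Our results are asymptotic, and the proofs give slow rates in $K$. We have not resolved the window $p=p_cK^{o(1)}$, and we treat regularized LDA only for $\Sigma=I$. The exponent $2/3$ comes from the relative variances of squared norms and inner products of Gaussian vectors, so we expect it to change for other feature distributions.

\appendix

\section{Proofs of Lemmas in Section \ref{sec:lemmas}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:hub}]
By (F2), $z_j$ is irregular with probability at most $4e^{-c\sqrt{pL}}\le K^{-2}$. For fixed $x,y\in\RR$, put $\epsilon_n=x\sqrt L/s\to0$. A Gaussian integral gives, uniformly over regular $z_1$,
\begin{align*}
\ln\EE\big[e^{L(xA_2+yB_{12})}\mid z_1\big]
&=-\epsilon_n\tr\Sigma-\tfrac12\ln\det(I-2\epsilon_n\Sigma)+\frac{2y^2L}{s^2}z_1^\top\Sigma(I-2\epsilon_n\Sigma)^{-1}z_1\\
&=L\,(x^2+2y^2+o(1)).
\end{align*}
The limit $x^2+2y^2$ is finite and smooth, with Legendre transform $\mathcal I(a,b)=a^2/4+b^2/8$. We apply the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dembo} along arbitrary sequences of regular $z_1$. It shows that, uniformly over such $z_1$,
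\begin{equation}\label{eq:ldp}
\PP\big((A_2,B_{12})\in\mathcal S\mid z_1\big)\ \begin{cases}\le K^{-\inf_{\mathcal S}\mathcal I+o(1)},&\mathcal S\text{ closed},\\ \ge K^{-\inf_{\mathcal S}\mathcal I-o(1)},&\mathcal S\text{ open}.\end{cases}
\end{equation}
For $x>0$, the minimum of $\mathcal I$ over $\{a+b\le-x\}$ is $x^2/12$, attained only at $(-x/3,-2x/3)$. For $x=2\sqrt3$ the minimum is $1$ and the minimizer is $(-2/\sqrt3,-4/\sqrt3)$. Since $\mathcal I$ has compact level sets, for small $\eta'>0$ its infimum exceeds $1$ on the closed set
\[
\mathcal S=\{a+b\le-2\sqrt3+\eta'\}\cap\big(\{a\ge-2/\sqrt3+\eta\}\cup\{b\ge-4/\sqrt3+\eta\}\big).
\]
By \eqref{eq:transfer} and \eqref{eq:ldp}, with probability at least $1-K^{-c}$ the points $z_1,z_J$ are regular and $(A_J,B_{1J})\notin\mathcal S$.

Given a regular $z_1$, the number of $j$ with $A_j+B_{1j}<-2\sqrt3+\eta'$ is binomial, with mean at least $kK^c$ by \eqref{eq:ldp}. By Chebyshev's inequality it is at least $k$ with probability at least $1-4K^{-c}$, and then $J$ is one of these indices. This proves the first claim.

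The second claim follows from \eqref{eq:ldp}, because $(2/\sqrt3-\eta)^2/4>1/3-\eta$.

Finally, $d_j=0$ unless $z_j$ is a regular hub. Given such a $z_j$, the $B_{ij}$ are i.i.d.\ centered Gaussian with variance $(4+o(1))/L$. Since $(4/\sqrt3-\eta)^2/8>2/3-\eta$, the count $d_j$ is dominated by a binomial variable with mean $n_0K^{-2/3+\eta}=kK^{1/3+\eta}\ge1$. Hence $\EE d_j^2\le K^{-1/3+\eta}\cdot2k^2K^{2/3+2\eta}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
(a) Work in an eigenbasis of $\Sigma$. Changing the sign of one coordinate of all the $z_j$ preserves their law and the neighbor graph, so $\EE z_Jz_J^\top$ is diagonal. Given $z_1$ and the distance to its $(k+1)$th neighbor, $z_J$ has the law $\cN(0,\Sigma)$ conditioned on a ball around $z_1$. Given also its other coordinates, its coordinate $l$ has the law $\cN(0,\Sigma_{ll})$ conditioned on an interval centered at $z_{1l}$. Such a law has variance at most $\Sigma_{ll}$ and mean between $0$ and $z_{1l}$. So $\EE z_{Jl}^2\le2\Sigma_{ll}$.

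(b) Write $z_j=Vg_j+z_j'$, where $g_j$ is a standard Gaussian vector of dimension at most $2$ that determines $M^\top z_j$, the vector $z_j'$ is independent of $g_j$, and $VV^\top\preceq\Sigma$. Let $\Nb''$ index the $k$ nearest neighbors of $z_1'$ among the $z_j'$. If $J''$ is uniform on $\Nb''$, then $(g_1,g_{J''})$ has exactly the law of $(g_1,g_2)$. So it suffices to prove $|\Nb''\setminus\Nb_1|=o_P(k)$, since $J$ and $J''$ can then be coupled to agree w.h.p.

Put $D_j=A_j+B_{1j}$. The set $\Nb''$ consists of the indices of the $k$ smallest values of
\[
D_j'=D_j-\frac{\norm{V(g_1-g_j)}^2+2(g_1-g_j)^\top V^\top(z_1'-z_j')}{s\sqrt L}.
\]
The numerator is a quadratic form in at most four Gaussian variables of bounded variance. With $\omega=C\sqrt L/s$, we thus have $|D_j-D_j'|\le\omega$ except with probability $K^{-2}$. The number of exceptional indices $j$ is $o_P(k)$.

Let $D_{(k)}$ be the $k$th smallest $D_j$. If all of $\Nb_1\setminus\Nb''$ is exceptional, we are done, as $|\Nb''\setminus\Nb_1|=|\Nb_1\setminus\Nb''|$. Otherwise pick a nonexceptional $l\in\Nb_1\setminus\Nb''$. Every nonexceptional $j\in\Nb''\setminus\Nb_1$ then satisfies
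\[
D_{(k)}<D_j\le D_j'+\omega\le D_l'+\omega\le D_{(k)}+2\omega .
\]
It remains to count the indices in this window.

Condition on a regular $z_1$, and let $\Pi$ be the CDF of $D_2$. The set $\{(z,x):\norm{z-z_1}^2\le x\}$ is convex, and marginals of log-concave functions are log-concave \cite{prekopa}. Hence $\ln\Pi$ is concave. By \eqref{eq:ldp}, $\Pi(-5)\ge K^{-3}$ and $\Pi(-4)\le K^{-5/4}$. The second bound shows that $D_{(k)}\ge-4$ w.h.p. The first shows that $\ln\Pi$ has slope at most $3L$ on $[-4,\infty)$. Since $\omega L=O(\sqrt{L^3/p})\to0$, w.h.p.
\[
\Pi(D_{(k)}+2\omega)-\Pi(D_{(k)})=o(1)\,\Pi(D_{(k)}).
\]
The uniform order statistic $\Pi(D_{(k)})$ has mean $1/K$. Given $D_{(k)}$, the larger $D_j$ are i.i.d.\ with the law of $D_2$ conditioned to exceed $D_{(k)}$. So the window contains $o_P(n_0/K)=o_P(k)$ indices.
\end{proof}

\section{Proof of Theorem \ref{thm:lda}}\label{app:lda}

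The analysis in \cite{cheng} rests on the independence of the sample means and the sample covariance, and on isotropy. SMOTE destroys this independence. We first solve a surrogate problem that does not involve the graph, using symmetry in the spirit of \cite{cheng}. We then return to SMOTE by resampling the data along the few directions that determine the graph.

\subsection{A Surrogate Problem}

Let $G\in\RR^{n\times p}$ have the whitened samples $g_i=\Sigma^{-1/2}(x_i-\mu_{\ell(i)})$ as rows, with the minority first. Here $\ell(i)$ is the label of row $i$. Put $\delta=\Sigma^{-1/2}(\mu_0-\mu_1)$. For $\beta\in\RR^p$, $a=(a_0,a_1)$ and $h\in\RR^{n_0}$, define
\begin{align*}
Q(\beta,a,h)={}&\frac1{2N}\Big[\sum_{i\le n}(g_i^\top\beta-a_{\ell(i)})^2+\sum_{i\le n_0,\,t}\big((1-U_{it})g_i^\top\beta+U_{it}h_{J_{it}}-a_0\big)^2\Big]\\
&+\frac\lambda2\norm\beta^2-\delta^\top\beta-a_0+a_1 .
\end{align*}
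Call a point \emph{feasible} if $h_j=g_j^\top\beta$ for all $j$. At a feasible point with $\beta=\Sigma^{1/2}w$, minimizing over $a$ leaves $\frac12w^\top(\hat\Sigma+\lambda I)w-w^\top(\hat\mu_0-\hat\mu_1)$ plus a constant. Here we use that $\lambda=0$ or $\Sigma=I$. So the feasible minimizer has $\beta=\Sigma^{1/2}\hat\beta$, and its component $\hat a$ satisfies
\begin{equation}\label{eq:means}
\hat\beta^\top(\hat\mu_0-\mu_0)=\hat a_0-N/N_0,\qquad \hat\beta^\top(\hat\mu_1-\mu_1)=\hat a_1+N/n_1 .
\end{equation}

Let $G^\circ$ be an $n\times p$ standard Gaussian matrix independent of the $U_{it}$. The surrogate $Q^\circ$ is $Q$ with $G$ replaced by $G^\circ$, and with all $h_j$ equal to one free scalar $h$. We call a random vector \emph{flat} if the sum of the fourth powers of its entries is $O_P(n)$. By the Cauchy--Schwarz inequality, any $o_P(n)$ entries of a flat vector have sum of squares $o_P(n)$.

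\begin{lemma}[Surrogate]\label{lem:surrogate}
W.h.p.\ $Q^\circ$ has a unique minimizer $(\beta^\circ,a^\circ,h^\circ)$. The vector $G^\circ\beta^\circ$ is flat, $h^\circ=O_P(1)$, and
\[
a_0^\circ\toP\frac{\gamma_0}{\bar\gamma\,\EE\zeta},\qquad a_1^\circ\toP-\frac{\gamma_1(1+\kappa)}{\bar\gamma},\qquad\delta^\top\beta^\circ\toP m\Delta^2,\qquad\norm{\beta^\circ}\toP\sigma .
\]
\end{lemma}

\begin{proof}
We write $G$ for $G^\circ$ in this proof. For a minority row, form $u_i,\bar u_i,W_i$ from $(U_{it})_t$, and put $\xi_i=a_0\one-hu_i$ and $y_i=\bar u_i^\top\xi_i$. For a majority row, put $W_i=1$ and $y_i=\xi_i=a_1$. With $S=N^{-1}\sum_iW_ig_ig_i^\top+\lambda I$,
\begin{equation}\label{eq:surrogate}
Q^\circ=\tfrac12\beta^\top S\beta-\beta^\top\Big(\delta+\frac{G^\top y}N\Big)+\frac1{2N}\sum_i\norm{\xi_i}^2-a_0+a_1 .
\end{equation}
The optimal $\beta$ is $S^{-1}(\delta+G^\top y/N)$. Let $S_i$ be $S$ without its $i$th term. Since $1\le W_i\le1+r$, (F1) shows that w.h.p.\ $\norm G\le C\sqrt n$ and all $S_i\succeq cI$. We work on this event, which is invariant under rotations of $\RR^p$ and under sign changes of the rows.

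\noindent{\bf Traces}. Put $\kappa_n=\tr S^{-1}/N$ and $M_j=GS^{-j}G^\top/N$ for $j=1,2$. The Sherman--Morrison formula, (F2) and eigenvalue interlacing give, uniformly in $i$,
\[
(M_j)_{ii}=\frac{\tr S^{-j}/N}{(1+\kappa_nW_i)^j}+o_P(1).
\]
The identity $p=\lambda\tr S^{-1}+\sum_iW_i(M_1)_{ii}$ shows that $\kappa_n$ solves \eqref{eq:kappa} up to $o_P(1)$. Hence $\kappa_n\toP\kappa$ and $\tr S^{-1}/p\toP m$. The same holds with $\lambda+x$ in place of $\lambda$ for each $x\ge0$, and $\tr(S+xI)^{-1}/p$ has a bounded second derivative in $x$. Differentiating \eqref{eq:kappa}, we obtain
\[
\tr S^{-2}/p\toP m_2:=-\partial_\lambda m=m^2/(1-\chi).
\]

\noindent{\bf Quadratic forms}. By rotation invariance, $\delta^\top S^{-j}\delta=\Delta^2\tr S^{-j}/p+o_P(1)$. Let $y',y''$ be vectors with bounded entries, independent of $G$. Multiplying the rows of $G$ by independent random signs preserves $S$ and the law of $G$. With respect to these signs, both
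\[
\delta^\top S^{-j}G^\top y'/N\qquad\text{and}\qquad\frac1N\sum_{i\ne l}y_i'(M_j)_{il}y_l''
\]
have second moment $O(1/n)$, so they are negligible. Likewise, the entries of $M_1y'$ have bounded fourth moments with respect to the signs. The entries of $GS^{-1}\delta$ have bounded fourth moments with respect to a random rotation, since $\norm{S^{-1}g_i}\le C\sqrt p$. These two vectors are therefore flat.

\noindent{\bf The minimizer}. The vector $y$ is a combination of three such vectors $y'$, with coefficients $a_0,h,a_1$. Minimize \eqref{eq:surrogate} over $\beta$. Up to a constant, the result is a quadratic polynomial in $(a_0,h,a_1)$ whose coefficients converge to those of
\[
\frac{\bar\gamma}{2\gamma_0}\EE(a_0\one-hu)^\top\Gamma(a_0\one-hu)+\frac{\bar\gamma}{2\gamma_1}\frac{a_1^2}{1+\kappa}-a_0+a_1 .
\]
This polynomial is strictly convex, and its minimum in $h$ is at $h=\tau a_0$. Since $\EE u^\top\Gamma(\one-\tau u)=0$,
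\[
\EE(\one-\tau u)^\top\Gamma(\one-\tau u)=\EE\,\bar u^\top\Gamma(\one-\tau u)=\EE\zeta>0 .
\]
This gives the limits of $a^\circ$ and $h^\circ$. It follows that $G\beta^\circ=GS^{-1}\delta+M_1y$ is flat, that $\delta^\top\beta^\circ\toP m\Delta^2$, and that
\[
\norm{\beta^\circ}^2=m_2\Big(\Delta^2+\frac{\bar\gamma}N\sum_i\frac{y_i^2}{(1+\kappa W_i)^2}\Big)+o_P(1)\toP\sigma^2.\qedhere
\]
\end{proof}

\subsection{Reduction to the Surrogate}

\begin{proof}[Proof of Theorem \ref{thm:lda}]
Take $\eta=1/6$. A minority row is a hub when it lies in a certain centered ellipsoid $E$, whose Gaussian measure $q$ tends to zero by Lemma \ref{lem:hub}. The coordinatewise argument of Lemma \ref{lem:fixed}(a) shows that $\EE[gg^\top\mid g\in E]\preceq I$. By (F1) and a union bound, there is $c>0$ such that w.h.p.
\begin{equation}\label{eq:rip}
G_{\mathcal A}G_{\mathcal A}^\top\succeq\frac p4I\quad\text{for every set $\mathcal A$ of at most $cn$ rows}.
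\end{equation}

\noindent{\bf Step 1. A coupling}. We generate $G$ as follows. Put each minority index in $H$ independently with probability $q$, and draw the hub rows from $\cN(0,I)$ conditioned on $E$. Let $\mathcal F$ denote this information. Draw independent $n\times p$ standard Gaussian matrices $G',G''$. For a minority index $i\notin H$ with $g_i'\in E$, draw $g_i$ afresh from $\cN(0,I)$ conditioned on $E^c$. Copy all other rows from $G'$. Then $G$ has the correct law, and the set $\mathcal B$ of rows that were not copied has size $o_P(n)$.

Let $P$ be the orthogonal projector onto the span of $\{\Sigma g_j:j\in H\}$, and set
\[
G^\circ=G'(I-P)+G''P .
\]
This matrix is standard Gaussian and independent of $(\mathcal F,G'P)$. We use it in the surrogate.

Let $\Nb_i^\circ$ consist of the $k$ hubs $j$ with the smallest $\norm{z_j}^2-2g_i'^\top\Sigma g_j$, or of all hubs if $|H|<k$. This set is a function of $(\mathcal F,G'P)$. For $i\notin\mathcal B$ it contains $\Nb_i\cap H$. For each $(i,t)$, draw an independent uniform ordering of the minority indices, and let $J_{it}$ and $J_{it}^\circ$ be the first elements of $\Nb_i$ and $\Nb_i^\circ$. For $i\notin\mathcal B$, they differ with conditional probability at most $2|\Nb_i\setminus H|/k$. By Lemma \ref{lem:hub},
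\begin{equation}\label{eq:agree}
\#\{(i,t):J_{it}\ne J_{it}^\circ\}=o_P(n).
\end{equation}
Moreover, $(H,J^\circ)$ is independent of $G^\circ$ and the $U_{it}$.

\noindent{\bf Step 2. Replacing $G^\circ$ by $G$}. Let $e_i$ and $e_{it}$ be the expressions inside the squares of $Q^\circ$ at its minimizer. Put $\rho_i=e_i+\sum_t(1-U_{it})e_{it}$ for minority rows and $\rho_i=e_i$ otherwise. These vectors are flat by Lemma \ref{lem:surrogate}. Stationarity in $\beta$ and $h$ gives
\begin{equation}\label{eq:stat}
G^{\circ\top}\rho=N(\delta-\lambda\beta^\circ),\qquad\sum_{i,t}U_{it}e_{it}=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:replace}
\norm{(G-G^\circ)\beta^\circ}=o_P(\sqrt n),\qquad\norm{(G-G^\circ)^\top\rho}=o_P(n).
\end{equation}
To see this, split $G-G^\circ=(G'-G'')P+(G-G')$.

By \eqref{eq:rip}, w.h.p.\ $\norm{Px}^2\le(C/p)\sum_{j\in H}(g_j^\top\Sigma x)^2$ for all $x$. If $x$ is independent of $\mathcal F$, the sum has conditional mean at most $C|H|\norm x^2$. Hence $P\beta^\circ$ and $P\delta$ have norm $o_P(1)$. This gives $\norm{(G'-G'')P\beta^\circ}=o_P(\sqrt n)$. By \eqref{eq:stat}, it also gives $\norm{PG''^\top\rho}=\norm{PG^{\circ\top}\rho}=o_P(n)$. Given $\mathcal F$ and $\rho$, the Gaussian vector $PG'^\top\rho$ has second moment at most $|H|\norm\rho^2=o_P(n^2)$. So the first part satisfies \eqref{eq:replace}.

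The matrix $G-G'$ has norm $O_P(\sqrt n)$ and vanishes outside the rows in $\mathcal B$. As $\rho$ is flat, $\norm{(G-G')^\top\rho}=o_P(n)$. The vector $G'\beta^\circ$ is within $o_P(\sqrt n)$ of the flat vector $G^\circ\beta^\circ$, so $\sum_{\mathcal B}(g_i'^\top\beta^\circ)^2=o_P(n)$. Given $(H,\mathcal B,\beta^\circ)$, each row $g_i$ with $i\in\mathcal B$ is a Gaussian conditioned on $E$ or on $E^c$, with second moment matrix at most $2I$. So $\sum_{\mathcal B}(g_i^\top\beta^\circ)^2=o_P(n)$ as well. This proves \eqref{eq:replace}.

\noindent{\bf Step 3. Approximate stationarity}. For a direction $d=(\beta,a,h)$, let $\frac12\norm d_Q^2$ be the quadratic part of $Q$. W.h.p., for all $d$,
\begin{equation}\label{eq:coercive}
\norm\beta^2+\norm a^2+\frac1N\sum_{i,t}U_{it}^2h_{J_{it}}^2\le C\norm d_Q^2 .
\end{equation}
Indeed, the first sum in $Q$ equals $\beta^\top S_w\beta+\sum_\ell n_\ell(\bar g_\ell^\top\beta-a_\ell)^2$. Here the class means $\bar g_\ell$ are bounded w.h.p., and $S_w$ is Wishart with $n-2$ degrees of freedom. Either $\lambda>0$, or $S_w\succeq cnI$ w.h.p.\ by (F1). This bounds $\beta$ and $a$, and the second sum in $Q$ then bounds the last term of \eqref{eq:coercive}.

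Let $X^\circ=(\beta^\circ,a^\circ,h^\circ\one)$. We show that
\begin{equation}\label{eq:grad}
\sup_{\norm d_Q\le1}|\nabla Q(X^\circ)^\top d|\toP0 .
\end{equation}
By \eqref{eq:replace}, the residuals of $Q$ at $X^\circ$ differ from $(e_i,e_{it})$ by $o_P(\sqrt n)$ in norm. Subtracting the stationarity equations of $Q^\circ$ in $(\beta,a)$, we get, uniformly over $\norm d_Q\le1$,
\[
\nabla Q(X^\circ)^\top d=\frac1N\rho^\top(G-G^\circ)\beta+\frac1N\sum_{i,t}U_{it}e_{it}h_{J_{it}}+o_P(1).
\]
The first term is $o_P(1)$ by \eqref{eq:replace} and \eqref{eq:coercive}.

For the second term, fix $T>1$. If $|h_{J_{it}}|>T$, then $U_{it}\le T^{-1/2}$ or $U_{it}^2h_{J_{it}}^2>T$. By \eqref{eq:coercive}, w.h.p.\ there are at most $CnT^{-1/2}$ such pairs $(i,t)$. By flatness and the Cauchy--Schwarz inequality, they contribute at most $T^{-1/8}O_P(1)$. We may thus set $h_j=0$ whenever $|h_j|>T$. After that, \eqref{eq:agree} lets us replace $J$ by $J^\circ$ at a cost $T\,o_P(1)$. What remains is at most
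\begin{equation}\label{eq:cluster}
\frac TN\sum_{j\in H}\Big|\sum_{(i,t):J_{it}^\circ=j}U_{it}e_{it}\Big| .
\end{equation}
For a large constant $R$, let $V_{it}=U_{it}e_{it}$ if the surrogate minimizer is unique and $\sum e_{it}^2\le Rn$, and let $V_{it}=0$ otherwise. The law of this array is invariant under permutations of $i$, and of $t$ within each $i$. Its sum is zero by \eqref{eq:stat}. Hence $\EE V_{it}^2\le CR$, and $\EE V_{it}V_{i't'}\le0$ for $i\ne i'$. A sum of any $l$ fixed entries therefore has second moment at most $CRl$. The array is independent of $(H,J^\circ)$, so
\[
\EE\Big[\sum_{j\in H}\Big|\sum_{J_{it}^\circ=j}V_{it}\Big|\ \Big|\ H,J^\circ\Big]\le C\sqrt{R\,|H|\,n}=o_P(n).
\]
As $R$ is arbitrary, \eqref{eq:cluster} is $T\,o_P(1)$. Letting $T\to\infty$ after $n\to\infty$ proves \eqref{eq:grad}.

\noindent{\bf Step 4. A nearby feasible point}. Let $\mathcal A$ be the set of all values $J_{it}$. By \eqref{eq:agree}, $|\mathcal A|\le|H|+o_P(n)=o_P(n)$. Flatness and \eqref{eq:replace} give $\sum_{j\in\mathcal A}(g_j^\top\beta^\circ-h^\circ)^2=o_P(n)$. By \eqref{eq:rip}, there is then $\beta'$ with $\norm{\beta'-\beta^\circ}=o_P(1)$ and $g_j^\top\beta'=h^\circ$ for all $j\in\mathcal A$. Let $X'$ be the feasible point with components $\beta'$ and $a^\circ$. Only the $h_j$ with $j\in\mathcal A$ enter $Q$, so $\norm{X'-X^\circ}_Q=o_P(1)$.

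The feasible minimizer $\hat X$ satisfies $Q(\hat X)\le Q(X')$. Expanding both sides around $X^\circ$ and using \eqref{eq:grad}, we find
\[
\tfrac12\norm{\hat X-X^\circ}_Q^2-o_P(1)\norm{\hat X-X^\circ}_Q\le o_P(1).
\]
By \eqref{eq:coercive}, $\Sigma^{1/2}\hat\beta-\beta^\circ$ and $\hat a-a^\circ$ tend to zero in norm. Lemma \ref{lem:surrogate} and \eqref{eq:means} now give
\[
\hat\beta^\top(\mu_0-\mu_1)\toP m\Delta^2,\qquad\norm{\hat\beta}_\Sigma\toP\sigma,\qquad
\tfrac12\hat\beta^\top(\hat\mu_0+\hat\mu_1-\mu_0-\mu_1)+\ln\frac{n_1}{N_0}\toP\vartheta .
\]
For a test point from class $\ell$, the score $\hat\beta^\top x$ has the law $\cN(\hat\beta^\top\mu_\ell,\norm{\hat\beta}_\Sigma^2)$. Substituting the three limits into \eqref{eq:lda} proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ahmad} T. Ahmad, M. M. Kalan, F. Portier and G. Stupfler. Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. \emph{NeurIPS}, 2025. arXiv:2510.20472.
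\bibitem{blagus} R. Blagus and L. Lusa. SMOTE for high-dimensional class-imbalanced data. \emph{BMC Bioinformatics}, 14:106, 2013.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{chawla} N. V. Chawla, K. W. Bowyer, L. O. Hall and W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. \emph{J. Artif. Intell. Res.}, 16:321--357, 2002.
\bibitem{cheng} J. Cheng, M. Chen, H. Liu, T. Zhao and W. Liao. High dimensional binary classification under label shift: Phase transition and regularization. arXiv:2212.00700, 2022.
\bibitem{davidson} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{dembo} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
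\bibitem{elor} Y. Elor and H. Averbuch-Elor. To SMOTE, or not to SMOTE? arXiv:2201.08528, 2022.
\bibitem{fernandez} A. Fern\'andez, S. Garc\'ia, F. Herrera and N. V. Chawla. SMOTE for learning from imbalanced data: Progress and challenges, marking the 15-year anniversary. \emph{J. Artif. Intell. Res.}, 61:863--905, 2018.
\bibitem{intharah} T. Intharah, P. Makjaroen, K. Thawarorit and S. Chaingam. SMOTE 25 years of magic: What has been done, what the evidence shows, and whom it reached. arXiv:2611.34511, 2026.
\bibitem{kamalov} F. Kamalov, H. Sulieman and W. Pedrycz. Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927, 2026.
\bibitem{loffredo} E. Loffredo, M. Pastore, S. Cocco and R. Monasson. Restoring balance: principled under/oversampling of data for optimal classification. arXiv:2405.09535, 2024.
\bibitem{newman} C. M. Newman, Y. Rinott and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. \emph{Adv. Appl. Probab.}, 15:726--751, 1983.
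\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem{radovanovic} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: Popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.}, 11:2487--2531, 2010.
\bibitem{sagawa} S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. \emph{ICML}, 2020.
\bibitem{sakho} A. Sakho, E. Malherbe and E. Scornet. Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. \emph{AISTATS}, 2026. arXiv:2402.03819.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xia} E. Xia and J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.
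\end{thebibliography}

\end{document}
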